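\documentclass{amsart}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cc}{\mathcal C}
\newcommand{\rd}{\mathrm d}
\newcommand{\ent}{\mathrm h}
\newcommand{\SP}{S_{\mathrm P}}
\newcommand{\STV}{S_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\mix}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exple}[theo]{Example}

\title[Mutual information and linear models]{A characterization of mutual information by the ranking of the inputs of linear models}
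\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The ranking of input variables by a Csisz\'ar index $S_f(X,Y)$ depends on the convex function $f$. We show that one elementary requirement removes this freedom. Consider the preorders on input/output couples with square-integrable density ratio which are invariant under lossless recoding, compatible with the observation of an independent scenario, and continuous. We prove that only one nontrivial such preorder ranks $X'$ at least as high as $X$ in every model $Y=X+cX'$, where $c>1$ and $X,X'$ are i.i.d.\ with a smooth compactly supported density: the ranking by mutual information. We assume neither additivity, nor a chain rule, nor data processing, nor totality. With three inputs, no nontrivial preorder remains. For $f$ non-affine, finite at $0$ and of at most quadratic growth, we prove that $S_f$ meets the requirement for all large $c$ if and only if $f(t)=\kappa t\log t+O(t)$ with $\kappa>0$. Thus the total variation, Hellinger and Pearson indices can prefer the input with the smaller coefficient for arbitrarily large $c$. Among the same indices, a version of the requirement for Gaussian vectors leaves exactly the nonnegative combinations of mutual information and of the Pearson index.
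\end{abstract}

\maketitle

\section{Introduction}

A sensitivity study usually ends with a list of the inputs of a model, sorted by their influence on the output. The list may be drawn from Sobol indices \cite{sobol}, which measure shares of variance. It may also be drawn from a Csisz\'ar index \cite{daveiga,rahman}:
\[
S_f(X,Y)=D_f(P_{(X,Y)}\Vert P_X\otimes P_Y),
\]
which uses the whole joint distribution and is unaffected by a recoding of the variables. This family contains Borgonovo's total variation index \cite{borgonovo}, the Hellinger and Pearson indices, and the mutual information $I$.

Butucea, Delmas, Dutfoy and Schoonaert \cite{bdds} showed that the list depends on $f$. They introduced the Csisz\'ar order, which retains the comparisons common to all $f$, and studied it in Gaussian, Bernoulli and additive models. Ansari and Fuchs \cite{ansari} developed an order playing the same role for measures of functional dependence. Such orders describe the cases of agreement. They do not say which index to follow when the indices disagree, and this already happens in additive models \cite[Section~4]{bdds}.

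There is, however, a model in which one knows what to expect:
\begin{equation}\label{eq:lin}
Y=X+cX',\qquad\text{with $X$ and $X'$ i.i.d.\ and $c>1$.}
\end{equation}
The two inputs differ only by their coefficients, and the Sobol index of $X'$ is $c^2$ times that of $X$. If the common distribution is self-decomposable, all Csisz\'ar indices agree with this ranking, by \cite[Proposition~4.1]{bdds}. For other distributions they need not.

\begin{exple}[Total variation may prefer the smaller coefficient]\label{ex:tv}
Take $c=2$ and $X,X'$ binomial with parameters $(2,1/2)$. The distribution of $Y$ on $\{0,\dots,6\}$ is $(1,2,3,4,3,2,1)/16$. The Sobol indices of $X$ and $X'$ are $1/5$ and $4/5$, whereas:
\[
\STV(X,Y)=17/16\quad\text{and}\quad \STV(X',Y)=1.
\]
\end{exple}

\begin{exple}[Mutual information does not]\label{ex:mi}
Let the common density be bounded with compact support, and let $\ent$ denote the differential entropy. Then $I(X,Y)=\ent(Y)-\ent(cX')$ and $I(X',Y)=\ent(Y)-\ent(X)$, so that:
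\begin{equation}\label{eq:logc}
I(X',Y)-I(X,Y)=\log c .
\end{equation}
\end{exple}

These examples lead to the question studied here:

\textbf{Which ways of ranking inputs always respect the coefficients in the model~\eqref{eq:lin}?}

\medskip
We answer it in a class of rankings which contains the Csisz\'ar order and the four indices named above, and whose members need not come from any numerical index. Apart from the ranking in which everything is tied, the only solution is the ranking by mutual information. Hence the comparisons prescribed by~\eqref{eq:lin} determine all the others, including those between inputs of nonlinear or multivariate models.

Mutual information has many axiomatic characterizations. The classical ones rest on additivity or recursivity, see the survey \cite{csiszar}. Closer to our result, Jiao, Courtade, Venkat and Weissman \cite{jiao} prove that, on alphabets with at least three letters, it is the only reduction of Bayes risk satisfying a sufficiency axiom. Caplin, Dean and Leahy \cite{caplin} obtain it from an invariance of optimal choices, and Wang and Gohari \cite{wang} from a conditional symmetry of $\Phi$-information. Frankel and Volij \cite{frankel} give an ordinal characterization among total orders of contingency tables. In these works the other Csisz\'ar indices are excluded by a structural identity or invariance. Here they satisfy all our structural axioms, under a growth condition on $f$, and they are excluded by their verdict on the model~\eqref{eq:lin}. We know of no earlier characterization of this kind.

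\subsection{Definitions}

A \emph{couple} is a pair $(X,Y)$ of random vectors, the input and the output, such that $P_{(X,Y)}$ has a square-integrable density $R$ with respect to $P_X\otimes P_Y$. We call $R$ the density ratio. We identify a couple with its distribution, and denote by $\cc$ the set of couples. A couple is \emph{finite} if both variables take finitely many values. The product $P\otimes Q$ has as input the pair of inputs, and as output the pair of outputs, of independent realizations of $P$ and $Q$.

Let $\F$ be the set of continuous convex functions $f:[0,\infty)\to\R$ with $f(1)=0$ and $f(t)=O(t^2)$ at infinity. For $f\in\F$, the index
\[
S_f(X,Y)=\int f(R)\,\rd(P_X\otimes P_Y)
\]
is finite on $\cc$. The functions $t\log t$, $|t-1|$, $(\sqrt t-1)^2$ and $(t-1)^2$ give $I$, $\STV$, $S_{\mathrm H}$ and $\SP$. We write $P_n\to P$ if these couples take values in the same space, $P_n$ converges to $P$ in total variation, and $\SP(P_n)$ converges to $\SP(P)$.

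A \emph{ranking} is a reflexive and transitive relation $\preceq$ on $\cc$. Two couples are \emph{tied}, written $P\sim Q$, if $P\preceq Q$ and $Q\preceq P$. The ranking is \emph{trivial} if all couples are tied. The ranking by an index $S$ is defined by $P\preceq Q\iff S(P)\le S(Q)$.

\begin{defi}[Linear test]\label{def:test}
A ranking passes the linear test at the ratio $c>1$ if $(X,Y)\preceq(X',Y)$ in the model~\eqref{eq:lin} whenever the real inputs have a $C^\infty$ density with compact support. It passes the linear test if this holds for every $c>1$.
\end{defi}

The couples in this definition belong to $\cc$, see Lemma~\ref{lem:conv}.

\subsection{Content and structure of the paper}

Section~\ref{sec:main} states the axioms and the main result, Theorem~\ref{thm:main}, together with the impossibility result for three inputs. Section~\ref{sec:large} determines the indices $S_f$, $f\in\F$, which are reliable once the coefficients are far enough apart. Section~\ref{sec:gauss} treats Gaussian input vectors. The proofs are gathered in the appendices.

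\section{Admissible rankings and the linear test}\label{sec:main}

\subsection{The axioms}

\begin{defi}[Admissible ranking]
A ranking is admissible if it has the following three properties.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} \textbf{Invariance.} If $\varphi_1,\varphi_2$ are measurable and $R(x,y)$ is a.e.\ a measurable function of $(\varphi_1(x),\varphi_2(y))$, then $(X,Y)\sim(\varphi_1(X),\varphi_2(Y))$.
\item\label{A2} \textbf{Scenarios.} Let $(X,(W,Y))$ and $(X',(W',Y'))$ be couples. Assume that $W$ and $W'$ have the same finitely supported distribution, that $W$ is independent of $X$, and that $W'$ is independent of $X'$. Denote by $P_w$ and $P'_w$ the distributions of $(X,Y)$ given $W=w$ and of $(X',Y')$ given $W'=w$. If $P_w\preceq P'_w$ for all $w$, then $(X,(W,Y))\preceq(X',(W',Y'))$.
\item\label{A3} \textbf{Continuity.} If $P_n\preceq Q_n$ for all $n$, $P_n\to P$ and $Q_n\to Q$, then $P\preceq Q$.
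\end{enumerate}
\end{defi}

Axiom~\ref{A1} is the transformation invariance of \cite[Section~2.2]{bdds}. It allows one to relabel a variable, or to append independent noise to it. In~\ref{A2}, $W$ is an operating condition, drawn independently of the input and reported with the output. An input which is at least as important in each condition must be at least as important overall.

\begin{prop}[Csisz\'ar indices are admissible]\label{prop:adm}
For every $f\in\F$ the ranking by $S_f$ is admissible. So is the Csisz\'ar order on $\cc$.
\end{prop}

\subsection{The main result}

\begin{theo}[Characterization of mutual information]\label{thm:main}
An admissible ranking passes the linear test if and only if it is trivial or:
\[
P\preceq Q\iff I(P)\le I(Q)\qquad\text{for all } P,Q\in\cc .
\]
\end{theo}

In particular, a nontrivial admissible ranking which passes the test is total, is symmetric in the input and the output, and satisfies the data processing inequality. It also contains the Csisz\'ar order. The latter therefore has exactly one nontrivial admissible extension which passes the test.

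The proof represents the ranking by a map with values in an ordered vector space. On finite couples, this map is a sum of contributions of the output values. We then choose input distributions for which the sums $x+cx'$ have a single coincidence. The test forces an identity between the contributions of this coincidence to the two inputs, and this identity has only Shannon's solution.

\begin{cor}[The case of Csisz\'ar indices]\label{cor:f}
Let $f\in\F$. The ranking by $S_f$ passes the linear test if and only if $f(t)=\kappa\,t\log t+b(t-1)$ for some $\kappa\ge0$ and $b\in\R$.
\end{cor}

\begin{cor}[Three inputs]\label{cor:three}
No nontrivial admissible ranking satisfies $(X_1,Y)\preceq(X_2,Y)$ in all the models $Y=X_1+cX_2+bX_3$, where $c>1$, $b\ge0$, and the inputs are i.i.d.\ with a $C^\infty$ compactly supported density.
\end{cor}

\begin{rem}[The scenario axiom cannot be removed]
The ranking by $S=\max\big(I,\min(\STV,\frac12\log2)\big)$ satisfies~\ref{A1} and~\ref{A3}. It passes the test, since $I(X',Y)\ge\frac12\log(1+c^2)$ by the entropy power inequality \cite{cover}, and thus $S(X',Y)=I(X',Y)\ge S(X,Y)$. Now let the output reveal a uniform input on $2$ points with probability $\lambda$, or a uniform input on $4$ points with probability $\lambda/2$, and be an erasure otherwise. Both couples have $I=\lambda\log2$. For small $\lambda$, the values of $S$ are $\lambda$ and $3\lambda/4$.
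\end{rem}

\begin{rem}[Scope]
The densities used in the proofs are multimodal, and we claim no uniqueness if the test is restricted to unimodal densities. For independent log-concave $X$ and $W$ one has $\ent(\lambda X+W)\le\ent(X+W)$ for $\lambda\in(0,1)$ \cite[Theorem~2.3]{aishwarya}. So mutual information ranks any number of i.i.d.\ log-concave inputs according to their positive coefficients. Functions $f$ which are infinite at $0$, or grow faster than $t^2$, are not covered by our results.
\end{rem}

\section{Csisz\'ar indices when the coefficients are far apart}\label{sec:large}

Theorem~\ref{thm:main} has to use ratios close to $1$. Indeed, by~\eqref{eq:logc}, the index $I+\varepsilon\STV$ passes the test at every ratio $c\ge e^{2\varepsilon}$. One might hope that the usual indices also fail only for nearly equal coefficients. The next result shows that bounded perturbations of a multiple of $I$ are the only indices for which this is true.

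\begin{theo}[Indices which are reliable at large ratios]\label{thm:large}
Let $f\in\F$ be non-affine. The following properties are equivalent.
\begin{enumerate}[(i)]
\item The ranking by $S_f$ passes the linear test at every sufficiently large ratio.
\item It passes the linear test at some ratio $c>1$ such that $c^2$ is irrational.
\item There is $\kappa>0$ such that $f(t)=\kappa\,t\log t+O(t)$ as $t\to\infty$.
\end{enumerate}
In that case $S_f-\kappa I$ is bounded on $\cc$. If instead $f(t)=O(t)$, the test fails at every ratio $c>1$.
\end{theo}

\begin{exple}[The usual indices]
For any $c>1$, however large, there is a smooth compactly supported density for which $\STV(X,Y)>\STV(X',Y)$ in the model~\eqref{eq:lin}. The same holds for the Hellinger index. It holds for the Pearson index whenever $c^2$ is irrational.
\end{exple}

\section{Gaussian input vectors}\label{sec:gauss}

For real Gaussian inputs, all Csisz\'ar indices respect the coefficients \cite[Section~3]{bdds}. We now show that, for vectors, Gaussian distributions suffice to rule out almost all of them. Consider in $\R^d$ the model:
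\begin{equation}\label{eq:gauss}
Y=X+c\,\Theta X'+\varepsilon,
\end{equation}
where $X,X'$ are i.i.d.\ centered Gaussian vectors with a possibly singular covariance $\Sigma$, the noise $\varepsilon$ is an independent standard Gaussian vector, $\Theta$ is orthogonal and $c>1$. The input $X'$ explains $c^2$ times as much of the total variance of $Y$ as $X$ does. A ranking passes the \emph{Gaussian test} if $(X,Y)\preceq(X',Y)$ in all these models, for all $d$.

\begin{theo}[The Gaussian test]\label{thm:gauss}
\leavevmode
\begin{enumerate}[(i)]
\item A ranking satisfying~\ref{A1} and~\ref{A3} passes the Gaussian test if and only if $I(P)\le I(Q)$ implies $P\preceq Q$ for all jointly Gaussian couples $P,Q\in\cc$.
\item For $f\in\F$, the ranking by $S_f$ passes the Gaussian test if and only if $S_f=aI+b\SP$ for some $a,b\ge0$.
\end{enumerate}
\end{theo}

The Pearson index appears because $1+\SP=e^{2I}$ for Gaussian couples.

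\begin{exple}[A failure in dimension three]
Let $\Sigma=\mathrm{Diag}(2,1,0)$, and let $\Theta$ be the permutation matrix with $\Theta\Sigma\Theta^\top=\mathrm{Diag}(0,2,1)$. At $c=1$, formula~\eqref{eq:mgf} below with $s=-1/2$ gives:
\[
S_{\mathrm H}(X,Y)=2-2\sqrt{32/50}\;>\;2-2\sqrt{32/49}=S_{\mathrm H}(X',Y).
\]
By continuity, the inequality persists for $c>1$ close to $1$.
\end{exple}

\appendix

\section{Proofs of the results in Section~\ref{sec:main}}

\subsection{Convergence of couples}

\begin{lem}[Continuity and a convergence criterion]\label{lem:conv}
\leavevmode
\begin{enumerate}[(i)]
\item If $P_n\to P$ and $f\in\F$, then $S_f(P_n)\to S_f(P)$.
\item Let $\mu,\nu$ be finite measures. Let $P_n$ have input density $a_n$ with respect to $\mu$, and conditional and marginal output densities $k_n(x,\cdot)$ and $b_n$ with respect to $\nu$. Define $a,k,b$ likewise for $P$. Assume that these functions are bounded by a common constant, that $a_n\to a$ and $k_n\to k$ a.e., and that $\nu(b_n>0,\,b=0)\to0$. Then $P_n$ and $P$ belong to $\cc$, and $P_n\to P$.
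\end{enumerate}
\end{lem}

\begin{proof}
(i) The products $Q_n$ of the marginals of $P_n$ converge in total variation. So, for every $t\ge0$, the mass $\int(R_n-t)_+\,\rd Q_n$ of the positive part of $P_n-tQ_n$ converges to the corresponding mass for $P$. Hence $R_n$ converges to $R$ in distribution. The second moments converge too, so the $R_n^2$ are uniformly integrable. Use then that $|f(t)|\le C(1+t^2)$.

(ii) Dominated convergence gives the convergence in total variation, and $b_n\to b$ a.e. We have:
\[
1+\SP(P_n)=\int_{\{b_n>0\}}\frac{\int a_nk_n^2\,\rd\mu}{b_n}\,\rd\nu .
\]
The integrand is at most $\sup k_n$, and it converges a.e.\ on $\{b>0\}$. The rest of the integral tends to $0$.
\end{proof}

\subsection{From rankings to valuations}

A \emph{valuation} is a map $v$ from $\cc$ to a real vector space with the following properties.
\begin{enumerate}[label=\textup{(V\arabic*)}]
\item\label{V1} It takes the same value at the two couples of~\ref{A1}, and vanishes on independent couples.
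\item\label{V2} With the notation of~\ref{A2}, $v(X,(W,Y))=\sum_w\P(W=w)\,v(P_w)$.
\item\label{V3} If $\sum_{i=1}^k\lambda_{i,n}v(P_{i,n})=0$ for all $n$, with $\lambda_{i,n}\to\lambda_i$ and $P_{i,n}\to P_i$, then $\sum_{i=1}^k\lambda_iv(P_i)=0$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
The two couples of~\ref{A1} have identically distributed density ratios. The density ratio of $(X,(W,Y))$ at $(x,w,y)$ is that of $P_w$ at $(x,y)$. With Lemma~\ref{lem:conv}, this shows that $S_f$ is a real valuation and that its ranking is admissible. The Csisz\'ar order is the convex order of the density ratios \cite[Proposition~2.1]{bdds}. It is thus the intersection of the rankings given by $t\mapsto(t-s)_+-(1-s)_+$, $s\ge0$, and admissibility is preserved by intersection.
\end{proof}

The next lemma adapts a classical construction of utility theory \cite{aumann,dubra}. The cancellation argument is the one used in \cite{lieb}.

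\begin{lem}[Linearization]\label{lem:linear}
Let $\preceq$ be admissible. There are a valuation $v$ and a convex cone $V_+$, with $V_+\cap(-V_+)=\{0\}$, such that $P\preceq Q$ if and only if $v(Q)-v(P)\in V_+$.
\end{lem}

\begin{proof}
Take independent couples $(X_i,Y_i)$ with distributions $P_i$, $1\le i\le k$, and an independent index $W$ with distribution $(\lambda_i)$. Their \emph{mixture} is $((X_1,\dots,X_k),(W,Y_W))$, the outputs being padded with zeros. Given $W=i$, it is tied with $P_i$ by~\ref{A1}. Its Pearson index is $\sum\lambda_i\SP(P_i)$, so a mixture converges when its weights and its components do.

By~\ref{A2}, used in both directions, the tie class of a couple $(X,(W,Y))$ with $W$ independent of $X$ depends only on the distribution of $W$ and on the tie classes of the $P_w$. By~\ref{A1}, this class does not change when a scenario is split into several by an independent draw. Hence the tie class of a mixture depends only on the measure $\alpha=\sum\lambda_i\delta_{P_i}$. We denote it by $\mix\alpha$. For the same reasons, $\mix{\lambda\alpha+(1-\lambda)\gamma}$ is a mixture of $\mix\alpha$ and $\mix\gamma$. Thus~\ref{A2} gives the direct implication in:
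\begin{equation}\label{eq:cancel}
\mix\alpha\preceq\mix\beta\iff\mix{\lambda\alpha+(1-\lambda)\gamma}\preceq\mix{\lambda\beta+(1-\lambda)\gamma},\qquad\lambda\in(0,1].
\end{equation}
Assume conversely the right-hand side, and set for $0\le j\le n$:
\[
\mu_j=\frac{(n-j)\lambda\alpha+j\lambda\beta+(1-\lambda)\gamma}{n\lambda+1-\lambda}\cdot
\]
The measures $\mu_j$ and $\mu_{j+1}$ are obtained by mixing the two measures of the right-hand side with a common third one. Hence $\mix{\mu_j}\preceq\mix{\mu_{j+1}}$, and $\mix{\mu_0}\preceq\mix{\mu_n}$. Letting $n\to\infty$, \ref{A3} gives $\mix\alpha\preceq\mix\beta$.

Let $\mathcal M$ be the space of finitely supported signed measures on $\cc$, and let $P_\circ$ be a constant couple. Let $K$ be the set of all $t(\beta-\alpha)+s\delta_{P_\circ}$, with $t\ge0$, $s\in\R$ and $\mix\alpha\preceq\mix\beta$. Two applications of~\eqref{eq:cancel} show that $K$ is a convex cone. We claim that, for probability measures $\alpha,\beta\in\mathcal M$:
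\begin{equation}\label{eq:cone}
\beta-\alpha\in K\iff\mix\alpha\preceq\mix\beta .
\end{equation}
Indeed, let $\beta-\alpha=t(\beta'-\alpha')+s\delta_{P_\circ}$ with $\mix{\alpha'}\preceq\mix{\beta'}$. Comparing total masses gives $s=0$. Then:
\[
\Big\langle\frac{\alpha+t\alpha'}{1+t}\Big\rangle\preceq\Big\langle\frac{\alpha+t\beta'}{1+t}\Big\rangle=\Big\langle\frac{\beta+t\alpha'}{1+t}\Big\rangle,
\]
and we cancel $\alpha'$ by~\eqref{eq:cancel}.

Let $v(P)$ and $V_+$ be the images of $\delta_P$ and $K$ in $\mathcal M/(K\cap(-K))$. The representation of $\preceq$, \ref{V1} and~\ref{V2} follow from~\eqref{eq:cone}. For~\ref{V3}, fix $t>\sup_n\sum_i|\lambda_{i,n}|$. Let $\alpha_n$ and $\beta_n$ give to the $P_{i,n}$ the weights $(\lambda_{i,n})_-/t$ and $(\lambda_{i,n})_+/t$ respectively, and the remaining mass to $P_\circ$. Then $\mix{\alpha_n}\sim\mix{\beta_n}$ by~\eqref{eq:cone}, and this tie passes to the limit by~\ref{A3}.
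\end{proof}

\subsection{The contribution of one output value}

In this subsection and the next, $v$ is any valuation. Let $\ell:\{1,\dots,N\}\to\R_+$ have mean $\bar\ell>0$. Let $\xi$ have a distribution proportional to $\ell$, and let $\sigma$ be an independent uniform permutation of $\{1,\dots,N\}$. The couple $C(\ell)=(\sigma(\xi),\sigma)$ has a uniform input and density ratio $\ell(\sigma^{-1}(x))/\bar\ell$. We set:
\[
\Psi(\ell)=\bar\ell\;v(C(\ell)).
\]
The map $\Psi$ is positively homogeneous. By~\ref{V1}, it is invariant under permutations of the values of $\ell$.

\begin{lem}[Decomposition]\label{lem:dec}
The value $\Psi(\ell)$ depends only on the empirical distribution of $\ell$. If $(X,Y)$ is finite and $X$ is uniform on $\{1,\dots,N\}$, then:
\begin{equation}\label{eq:dec}
v(X,Y)=\sum_y\Psi(\ell_y),\qquad\text{where }\ell_y(x)=\P(Y=y\mid X=x).
\end{equation}
\end{lem}

\begin{proof}
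Let $\sigma$ be a uniform permutation independent of $(X,Y)$. We apply~\ref{V2} twice to the couple $(\sigma(X),(\sigma,Y))$. First, $\sigma$ is independent of $\sigma(X)$, and each conditional couple is a relabeling of $(X,Y)$. So the value is $v(X,Y)$. Second, $Y$ is also independent of $\sigma(X)$, and the conditional couple given $Y=y$ is $C(\ell_y)$. Since $\bar\ell_y=\P(Y=y)$, this gives~\eqref{eq:dec}.

Now split each input value of $C(\ell)$ into $k$ equally likely values, which does not change $v$. In~\eqref{eq:dec}, each $\ell_y$ is then a rearrangement of $\ell^{(k)}/(N!\,\bar\ell)$, where $\ell^{(k)}$ repeats each value of $\ell$ exactly $k$ times. Hence $\Psi(\ell)=\Psi(\ell^{(k)})$, which proves the first assertion.
\end{proof}

Let $p,q$ be positive vectors of the same length, with $p$ rational and $|p|=\sum p_i\le1$. We write $\Psi(p,q)$ for $\Psi(\ell)$, where $\ell$ equals $q_i$ on a proportion $p_i$ of the points and vanishes elsewhere. By splitting the input values, \eqref{eq:dec} applies in this form to every finite couple with rational input probabilities. We set:
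\[
\psi(t)=\Psi(t,1)\qquad\text{and}\qquad G(p,q)=\Psi(p,q)-\sum_iq_i\,\psi(p_i).
\]
Thus $G(p,q)$ is the change in $v$ caused by merging output values, the $i$-th of which has conditional probability $q_i$ on a set of inputs of mass $p_i$ and $0$ elsewhere, these sets being disjoint. We say that $v$ is \emph{balanced} if:
\begin{equation}\label{eq:bal}
G(p,q)=G(q,p)\quad\text{for all positive rational $p,q$ of the same length with $2|p|+|q|<1$.}
\end{equation}

\subsection{Balanced valuations}

\begin{lem}[Solution of the balance identity]\label{lem:solve}
If $v$ is balanced, there is a vector $e$ such that $v(P)=I(P)\,e$ for all $P\in\cc$.
\end{lem}

\begin{proof}
For rational $t\in(0,1)$, let $E_t=C(\ell)$, with $\ell$ the indicator of a proportion $t$ of the points, and set $\gamma(t)=v(E_t)=\psi(t)/t$. By~\ref{V1} we may replace $E_t$ by a couple with uniform marginals on $[0,1]^2$ and a piecewise constant density. As $\SP(E_t)=1/t-1$, this version converges to an independent couple when $t\to1$.

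\smallskip\noindent\textbf{a) The function $\gamma$.}
Apply~\eqref{eq:bal} to $q=t\one=(t,\dots,t)$, of length $n$, with $nt<1$. Since $\Psi(p,t\one)=t\psi(|p|)$, we get for all small enough rational $p$:
\begin{equation}\label{eq:psi}
\Psi(t\one,p)=t\sum_ip_i\big(\gamma(t)+\gamma(|p|)-\gamma(p_i)\big).
\end{equation}
For $p=s\one$ the left-hand side is $s\psi(nt)$. Hence $\gamma(t)-\gamma(nt)=\gamma(s)-\gamma(ns)$ for all small $s$. This common value $\Lambda(n)$ therefore does not depend on $t<1/n$. It satisfies $\Lambda(mn)=\Lambda(m)+\Lambda(n)$, so it extends to a group homomorphism on the positive rationals. Writing $s$ and $t$ as multiples of a common fraction, we obtain:
\[
\gamma(s)-\gamma(t)=\Lambda(t/s)\qquad\text{for all rational } s,t\in(0,1).
\]
Let $r>0$ be rational. By Dirichlet's approximation theorem there are integers $a_k$ and $b_k\to\infty$ with $r^{b_k}2^{-a_k}\to1$. Write this number as $t_k/s_k$, with rational $s_k,t_k\in(0,1)$ tending to $1$. Then:
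\[
\Lambda(r)-\frac{a_k}{b_k}\,\Lambda(2)=\frac{v(E_{s_k})-v(E_{t_k})}{b_k}\cdot
\]
Both $\Lambda(r)$ and $\Lambda(2)$ are fixed differences of values of $v$, so~\ref{V3} applies. It gives $\Lambda(r)=\log(r)\,e$, with $e=\Lambda(2)/\log2$. Letting $t\to1$ in $\gamma(s)-\gamma(t)=\log(t/s)\,e$, we get $\gamma(s)=-\log(s)\,e$.

\smallskip\noindent\textbf{b) Finite couples.}
Equation~\eqref{eq:psi} now reads:
\[
\Psi(t\one,p)=\sum_itp_i\log\Big(\frac{p_i}{t|p|}\Big)\,e .
\]
By homogeneity, it holds for all positive rational $p$, as long as $nt<1$. Take $t=1/N$, and for $p$ the nonzero values of $\ell_y$, so that $t|p|=\P(Y=y)$. Summing over $y$ gives $v(P)=I(P)e$ for every finite couple with rational probabilities in which each output value excludes some input value.

If $P$ is any finite couple with rational probabilities, this applies to $P\otimes E_t$. Letting $t\to1$ gives $v(P)=I(P)e$. An arbitrary finite couple is a limit of rational ones with the same support, so the identity holds for it too.

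\smallskip\noindent\textbf{c) General couples.}
Choose increasing sequences of finite partitions generating the Borel sets of the input and output spaces. Let $R_n$ be the average of $R$ on the product cells, and let $P_n=R_n\cdot(P_X\otimes P_Y)$. By~\ref{V1} and b), $v(P_n)=I(P_n)e$. The martingale $R_n$ converges to $R$ in $L^2$, so $P_n\to P$ and $I(P_n)\to I(P)$. We conclude by~\ref{V3}.
\end{proof}

\subsection{The linear test forces the balance identity}

Fix $n\ge1$. Let $\pi$ be a map on $\{0,\dots,2n\}^2$ which merges the $n$ pairs $(i,n+i)$, $1\le i\le n$, into one value, and keeps all the other pairs distinct. Set $\pi^*(j,k)=\pi(k,j)$. Prescribing additive relations by means of points in general position is a usual device of additive combinatorics \cite{tao}.

\begin{lem}[A single coincidence]\label{lem:points}
For every $c>1$ there are distinct reals $z_0,\dots,z_{2n}$ such that $z_j+cz_k=z_{j'}+cz_{k'}$ if and only if $\pi(j,k)=\pi(j',k')$. The same is true for $\pi^*$.
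\end{lem}

\begin{proof}
Let $\theta,\theta_0,\dots,\theta_n$ be linearly independent over the field $\Q(c)$. Set $z_0=\theta_0$, and $z_i=\theta-c\theta_i$, $z_{n+i}=\theta_i$ for $1\le i\le n$. The sums $z_j+cz_k$ are of four types:
\[
\theta-c\theta_i+c\theta_l,\qquad(1+c)\theta-c\theta_i-c^2\theta_l,\qquad c\theta+\theta_i-c^2\theta_l,\qquad\theta_i+c\theta_l .
\]
The coefficient of $\theta$ determines the type. In each type, the coefficients of $\theta_i$ and $\theta_l$ are nonzero and distinct, and they are opposite only in the first type. So the sum determines $(i,l)$, except in the first type with $i=l$, where it equals $\theta$. For $\pi^*$, exchange $z_i$ and $z_{n+i}$.
\end{proof}

\begin{lem}[From the test to the balance identity]\label{lem:test}
Let an admissible ranking pass the linear test, and let $v$ be a valuation which takes equal values on tied couples. Then $v$ is balanced.
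\end{lem}

\begin{proof}
Fix $p,q$ of length $n$ as in~\eqref{eq:bal}, and $w\in\{1,2\}$. Define heights $a_j$ and widths $w_j$ by:
\[
(a_i,w_i)=(p_i,w),\qquad(a_{n+i},w_{n+i})=(q_i,1)\quad\text{for }1\le i\le n,\qquad(a_0,w_0)=(1-w|p|-|q|,\,1).
\]
Let $(J,U)$ have density $a_j\one_{[0,w_j]}(u)$ on $\{0,\dots,2n\}\times\R$, and let $(J',U')$ be an independent copy. Denote by $M_w$ and $M'_w$ the couples with respective inputs $(J,U)$ and $(J',U')$, and with the common output $(\pi(J,J'),U+U')$.

\smallskip\noindent\textbf{a) The couples $M_w$ and $M'_w$ are tied.}
Replace each $\one_{[0,w_j]}$ by a smooth function with values in $[0,2]$, with support in $[0,w_j]$ and integral $w_j$. Let $c>1$, take the points of Lemma~\ref{lem:points}, and set $X=z_J+\eta U$ and $X'=z_{J'}+\eta U'$. These inputs are i.i.d.\ with a smooth compactly supported density. For small $\eta>0$, the variables $X$, $X'$ and $X+cX'$ are one-to-one functions of $(J,U)$, $(J',U')$ and $(\pi(J,J'),U+cU')$. By the test and~\ref{A1}:
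\[
\big((J,U),(\pi(J,J'),U+cU')\big)\preceq\big((J',U'),(\pi(J,J'),U+cU')\big).
\]
Let $c\to1$, and let the smooth functions tend to $1$ locally uniformly on $(0,w_j)$. Lemma~\ref{lem:conv}~(ii) and~\ref{A3} give $M_w\preceq M'_w$. Repeating the argument with $\pi^*$, and exchanging the names of the two copies, gives $M'_w\preceq M_w$.

\smallskip\noindent\textbf{b) Discretization.}
Define the finite couples $M_{w,m}$ and $M'_{w,m}$ by replacing $U,U'$ with $\lceil mU\rceil,\lceil mU'\rceil$. The fractional parts of $mU$ and $mU'$ are uniform, and independent of each other and of the remaining variables. So, by~\ref{A1}, $M_{w,m}$ is tied with:
\[
\big((J,U),(\pi(J,J'),\lceil mU\rceil/m+U')\big).
\]
This couple converges to $M_w$ as $m\to\infty$, by Lemma~\ref{lem:conv}~(ii). The same holds for $M'_{w,m}$ and $M'_w$.

We compute the values of the finite couples by Lemma~\ref{lem:dec}. Let $N_{jk}(s)=N_{kj}(s)$ be the number of pairs in $\{1,\dots,mw_j\}\times\{1,\dots,mw_k\}$ with sum $s$. If $(j,k)$ is not merged, the output value $((j,k),s)$ contributes:
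\[
\frac{a_k}m\,\psi\Big(\frac{N_{jk}(s)\,a_j}m\Big)\ \text{ to } v(M_{w,m}),\qquad\frac{a_j}m\,\psi\Big(\frac{N_{jk}(s)\,a_k}m\Big)\ \text{ to } v(M'_{w,m}).
\]
If no pair were merged, the two totals would be equal, by the symmetry $(j,k)\mapsto(k,j)$. Only the effect of merging remains. With $\tau_s=N_{1,n+1}(s)/m$, and summing over the $s$ with $\tau_s>0$, this gives:
\begin{equation}\label{eq:diff}
v(M_{w,m})-v(M'_{w,m})=\frac1m\sum_s\big(G(\tau_sp,q)-G(\tau_sq,p)\big).
\end{equation}

\smallskip\noindent\textbf{c) Comparison of the two widths.}
For $w=1$, the numbers $m\tau_s$ are $1,2,\dots,m,\dots,2,1$. For $w=2$ they are the same, with $m$ further terms equal to $m$. Subtracting the two instances of~\eqref{eq:diff}, we get for every $m$:
\[
v(M_{2,m})-v(M'_{2,m})-v(M_{1,m})+v(M'_{1,m})=G(p,q)-G(q,p).
\]
The right-hand side is a fixed linear combination of values of $v$. Let $m\to\infty$, and use~\ref{V3} together with a) and b). We obtain $G(p,q)=G(q,p)$.
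\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The trivial ranking passes the test, and so does the ranking by $I$, by~\eqref{eq:logc}. Conversely, let $\preceq$ be admissible and pass the test. The valuation of Lemma~\ref{lem:linear} satisfies $v=I\,e$, by Lemmas~\ref{lem:test} and~\ref{lem:solve}. Any one instance of the test gives $\log(c)\,e\in V_+$, so $e\in V_+$. If $e=0$, the ranking is trivial. Otherwise, $te\in V_+$ if and only if $t\ge0$, which means that $P\preceq Q$ if and only if $I(P)\le I(Q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:f}]
If the test is passed, Lemmas~\ref{lem:test} and~\ref{lem:solve} applied to $v=S_f$ give $S_f=\kappa I$, with $\kappa\ge0$ as $S_f\ge0$. Set $f_0(t)=f(t)-\kappa t\log t$. For rational $0\le x<1<y$, there is a couple $C(\ell)$ whose density ratio takes the two values $x$ and $y$. For this couple, the identity $S_f=\kappa I$ reads $f_0(x)/(x-1)=f_0(y)/(y-1)$. By continuity, $f_0(t)=b(t-1)$. The converse follows from~\eqref{eq:logc}.
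\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Taking $b=0$, we see that only the ranking by $I$ has to be excluded. Let $b=c>1$ be irrational. Let $X_i=D_i+\eta Z_i$, where $D_i$ is uniform on $\{1,\dots,n\}$, $Z_i$ has a fixed smooth compactly supported density, and all these variables are independent. Write $H$ for the discrete entropy. For small $\eta$:
\begin{align*}
I(X_1,Y)-I(X_2,Y)&=\ent(X_1+cX_3)-\ent(cX_2+cX_3)\\
&=H(D_1+cD_3)-H(D_2+D_3)+\ent(Z_1+cZ_3)-\ent(cZ_2+cZ_3).
\end{align*}
The first two terms contribute at least $2\log n-\log(2n)$, and the last two do not depend on $n$. So the difference is positive for large $n$.
\end{proof}

\section{Proof of the result in Section~\ref{sec:large}}

\subsection{Preliminaries}

For $f\in\F$, the function $g(u)=e^{-u}(f(e^u)-f(0))$ is continuous and non-decreasing, and it is $O(e^u)$ at $+\infty$. We have:
\begin{equation}\label{eq:g}
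S_f(X,Y)=f(0)+\E[g(L)],\qquad\text{where } L=\log R(X,Y)\text{ under the joint distribution.}
\end{equation}
Fix $c>1$. For a real variable $D$ and an independent copy $D'$, let $L_D$ and $L'_D$ be the variables $L$ of the couples $(D,D+cD')$ and $(D',D+cD')$. Let $X=D+\eta Z$, where $D$ takes finitely many values, $Z$ is independent of $D$ and bounded, and $\eta>0$ is small. Then the couples of the model~\eqref{eq:lin} are relabeled products. Hence:
\begin{equation}\label{eq:prod}
L_X=L_D+L_Z\quad\text{and}\quad L'_X=L'_D+L'_Z,\quad\text{with independent terms in each sum.}
\end{equation}

\begin{lem}[Discrete reversals]\label{lem:disc}
If $S_f$ is not a multiple of $I$, then for every $c>1$ there is a finitely valued $D$ with $S_f(D,D+cD')>S_f(D',D+cD')$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:solve}, there are $p,q$ as in~\eqref{eq:bal} with $G(p,q)\ne G(q,p)$. Give the masses $p_i$, $q_i$ and $1-|p|-|q|$ to the points $z_i$, $z_{n+i}$ and $z_0$ of Lemma~\ref{lem:points}. As in~\eqref{eq:diff}, the difference of the two indices is $G(p,q)-G(q,p)$. Using $\pi^*$ instead of $\pi$ changes its sign.
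\end{proof}

\subsection{Bounded indices fail at every ratio}\label{sec:bounded}

Let $f\in\F$ be non-affine with $f(t)=O(t)$, so that $g(+\infty)$ is finite. Set:
\[
\tilde f(t)=2\int_0^1s^2\big(f(t/s)-f(1/s)\big)\,\rd s .
\]
This function belongs to $\F$, is $O(t)$, and is not affine. So $S_{\tilde f}$ is not a multiple of $I$, by the proof of Corollary~\ref{cor:f}. Let $D$ be given by Lemma~\ref{lem:disc} for $\tilde f$. The function associated with $\tilde f$ in~\eqref{eq:g} is $u\mapsto2\int_0^1s\,g(u-\log s)\,\rd s$. Thus:
\begin{equation}\label{eq:pos}
\int_0^1s\,\E\big[g(L_D-\log s)-g(L'_D-\log s)\big]\,\rd s>0 .
\end{equation}

Let $\xi$ have a smooth density $\chi$ supported in $[1,b]$, where $1<b<\min(c,1+1/c)$. The intervals $[1,b]$, $[c,cb]$ and $[1+c,(1+c)b]$ are disjoint. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $\xi$. Set $Z=\delta^J\xi$ and $T=Z+cZ'$. Writing $p_V$ for the density of a variable $V$, we have for small $\delta$:
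\[
L_Z=\log\frac{p_{cZ'}(cZ')}{p_T(T)},\quad L'_Z=\log\frac{p_Z(Z)}{p_T(T)},\quad p_Z(Z)=\frac{\chi(\xi)}{m\delta^J},\quad p_{cZ'}(cZ')=\frac{\chi(\xi')}{mc\,\delta^{J'}}\cdot
\]
Let $\delta\to0$. As the three intervals are disjoint, $T$ determines $\min(J,J')$ and the sign of $J-J'$. On the event $\{J'=j<J\}$ we therefore have:
\[
p_T(T)=\frac{m-j}{m^2c\,\delta^j}\,\big(\chi(\xi')+o(1)\big),\qquad\text{so that a.s.}\quad L_Z\to\log\frac m{m-j}\quad\text{and}\quad L'_Z\to+\infty .
\]
On $\{J=j<J'\}$ the same limits hold, with $L_Z$ and $L'_Z$ exchanged. Each of these events has probability $(m-j)/m^2$, and $\P(J=J')=1/m$.

Replacing $g$ by $\max(g,g(-A))$ changes the expectation in~\eqref{eq:g} by at most $2\sup_{t\le e^{-A}}|f(t)-f(0)|$, for every couple. So we may treat $g$ as bounded when taking limits. Let $X=D+\eta Z$, which has a smooth compactly supported density, and use~\eqref{eq:prod}. The terms $g(+\infty)$ cancel in $S_f(X,Y)-S_f(X',Y)$. Letting $\delta\to0$ and then $m\to\infty$, we find that this difference approaches the positive number~\eqref{eq:pos}. Hence the test fails at the ratio $c$.

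\subsection{Proof of the equivalences}

Under (iii), we have $|f(t)-\kappa t\log t|\le C(1+t)$ on $\R_+$, and thus $|S_f-\kappa I|\le2C$. By~\eqref{eq:logc}, the test is passed as soon as $\kappa\log c\ge4C$. So (iii) implies (i), which clearly implies (ii). We now assume (ii) and set $\ell=\log c$. Below, $C$ denotes constants which may change from line to line.

\smallskip\noindent\textbf{a) Reduction to discrete inputs.}
By Lemma~\ref{lem:conv}, the inequality of the test extends to $X=D+\eta Z$ with $Z$ uniform on $[0,1]$. The density of $Z+cZ'$ is $\min(s,1,1+c-s)/c$ on $[0,1+c]$. Hence $L'_Z=L_Z+\ell$, with $L_Z\ge0$ and $\P(L_Z>x)=e^{-2x}/c$ for $x\ge0$. The function $\phi(u)=\E[g(u+L_Z)]$ is non-decreasing, and it is $O(e^u)$ at $+\infty$. By~\eqref{eq:prod}:
\begin{equation}\label{eq:phi}
\E[\phi(L_D)]\le\E[\phi(L'_D+\ell)]\qquad\text{for every finitely valued $D$.}
\end{equation}
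We set $\Delta(u)=\phi(u+\ell)-\phi(u)\ge0$.

\smallskip\noindent\textbf{b) Two families of arithmetic progressions.}
Let $\theta,x_1,\dots,x_K,x'_1,\dots,x'_{K'}$ be linearly independent over $\Q(c)$, and set:
\[
A=\{x_k+ic\theta:\ k\le K,\ 1\le i\le n\},\qquad B=\{x'_k+i\theta:\ k\le K',\ 1\le i\le n\}.
\]
Let $D$ be uniform on $A$ with probability $\alpha\in(0,1)$, and uniform on $B$ with probability $\beta=1-\alpha$. Put $a=\log(K/\alpha)$, $b=\log(K'/\beta)$ and $r=\log n$.

The sum $D+cD'$ determines the progressions containing $D$ and $D'$. On $A\times A$, $B\times A$ and $B\times B$, the coefficient of $\theta$ is $ci+c^2i'$, $i+c^2i'$ and $i+ci'$ respectively. It determines $(i,i')$, since $c$ and $c^2$ are irrational. On $A\times B$ it determines only $i+i'$. Let $N$ be the number of pairs in $\{1,\dots,n\}^2$ having the same sum as a uniform pair, and let $T=\log(n/N)$. Then $0\le T\le r$ and $\P(T\ge x)\le2e^{-2x}$, so $\E[T]\le1$. The values of $(L_D,L'_D)$ are:
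\[
\begin{array}{ll}
(a+T,\,b+T)\ \text{ on }A\times B,&\qquad(b+r,\,a+r)\ \text{ on }B\times A,\\[2pt]
(a+r,\,a+r)\ \text{ on }A\times A,&\qquad(b+r,\,b+r)\ \text{ on }B\times B.
\end{array}
\]
Dividing~\eqref{eq:phi} by $\alpha\beta$, we obtain:
\begin{equation}\label{eq:four}
\phi(b+r)-\E[\phi(b+T+\ell)]\le\phi(a+r+\ell)-\E[\phi(a+T)]+\frac\alpha\beta\,\Delta(a+r)+\frac\beta\alpha\,\Delta(b+r).
\end{equation}

\smallskip\noindent\textbf{c) The increments of $\phi$ are bounded.}
Let $\rho=\P(T>r-2\ell)\le2c^4/n^2$. Fix $n$ large and $\varepsilon\in(0,1/2]$ small, so that $\rho+2\varepsilon\le(1-\rho)/(2c)$. Take $K=1$ and $\beta\in[\varepsilon/2,\varepsilon]$. Then $a\in[0,\log2]$, and $u=b+r$ takes all large values as $K'$ and $\beta$ vary. The right-hand side of~\eqref{eq:four} is at most $C+2\varepsilon\Delta(u)$. Distinguishing whether $T\le r-2\ell$ or not, we see that the left-hand side is at least $(1-\rho)\Delta(u-\ell)-\rho\Delta(u)$. Hence, for all large $u$:
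\[
\Delta(u)\le C+\frac{\Delta(u+\ell)}{2c}\cdot
\]
We iterate this bound. As $\Delta(u+k\ell)=O(c^k)$ when $k\to\infty$, we get $\Delta(u)\le2C$. Since $\phi$ is monotone, it follows that:
\begin{equation}\label{eq:lip}
|\phi(u)-\phi(u')|\le C(1+|u-u'|)\qquad\text{for all }u,u'\ge0 .
\end{equation}

\smallskip\noindent\textbf{d) The function $\phi$ is linear up to a bounded error.}
Take $\alpha=\beta=1/2$. By~\eqref{eq:four}, \eqref{eq:lip} and $\E[T]\le1$, we have:
\[
\phi(b+r)-\phi(b)\le\phi(a+r)-\phi(a)+C,
\]
uniformly in $K$, $K'$ and $n$. Every nonnegative real is within $\log2$ of a possible value of $a$, of $b$ and of $r$. So, by~\eqref{eq:lip}, the inequality extends to all $a,b,r\ge0$, with a larger constant. Using it with $a=0$ and with $b=0$, we see that $\phi_0=\phi-\phi(0)$ satisfies:
\[
|\phi_0(u+r)-\phi_0(u)-\phi_0(r)|\le C\qquad\text{for all }u,r\ge0 .
\]
We conclude by the argument of Hyers \cite{hyers}. The sequence $2^{-k}\phi_0(2^ku)$ converges, and its limit is within $C$ of $\phi_0(u)$. This limit is additive and non-decreasing in $u$, so it equals $\kappa u$ for some $\kappa\ge0$.

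Finally, $\P(L_Z=0)=1-1/c$ gives $(1-1/c)(g(u+\ell)-g(u))\le\Delta(u)$. So $g$ also satisfies~\eqref{eq:lip}, and $\phi-g$ is bounded on $\R_+$. Thus $g(u)=\kappa u+O(1)$, that is, $f(t)=\kappa t\log t+O(t)$. The value $\kappa=0$ is excluded by Section~\ref{sec:bounded}. This completes the proof of Theorem~\ref{thm:large}.\qed

\section{Proof of the result in Section~\ref{sec:gauss}}

For $t_1,\dots,t_k\ge1$, let $\Gamma(t_1,\dots,t_k)$ be the product of $k$ standard bivariate Gaussian couples with squared correlations $x_j=1-1/t_j$. By the reduction to canonical correlations and~\ref{A1}, every Gaussian couple of $\cc$ is tied with such a product. A Gaussian integration (see also \cite[Table~1]{bdds}) gives:
\begin{equation}\label{eq:mgf}
I=\frac12\sum_j\log t_j\qquad\text{and}\qquad\E[e^{sL}]=e^{sI}\prod_j(1-s^2x_j)^{-1/2}\quad\text{for } s^2\max_jx_j<1 .
\end{equation}
Taking $s=1$ gives $1+\SP=e^{2I}$. In particular, $\Gamma$ is continuous in its parameters.

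\subsection{Proof of Theorem~\ref{thm:gauss}~(i)}

The condition is sufficient, because in the model~\eqref{eq:gauss}:
\[
2I(X',Y)-2I(X,Y)=\log\det(\mathrm{Id}+c^2\Sigma)-\log\det(\mathrm{Id}+\Sigma)\ge0 .
\]
Assume conversely that the test is passed. Let $\Sigma=\mathrm{Diag}(s_j)$, and let $\Theta$ be a permutation matrix with $\Theta\Sigma\Theta^\top=\mathrm{Diag}(s'_j)$. The test reads:
\begin{equation}\label{eq:perm}
\Gamma\bigg(\Big(\frac{1+s_j+c^2s'_j}{1+c^2s'_j}\Big)_j\bigg)\preceq\Gamma\bigg(\Big(\frac{1+s_j+c^2s'_j}{1+s_j}\Big)_j\bigg).
\end{equation}
Let $c\to1$. Since $s$ and $s'$ can be exchanged, the two limits are tied. Take $s=(a,b,0)$ and $s'=(0,a,b)$. Append to them the coordinates $(t_j-1,0)$ and $(0,t_j-1)$ respectively, for $3\le j\le k$. We get for all $a,b\ge0$:
\[
\Gamma\Big(1+a,\frac{1+a+b}{1+a},t_3,\dots,t_k\Big)\sim\Gamma\Big(1+\frac a{1+b},1+b,t_3,\dots,t_k\Big).
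\]
This move preserves the product $1+a+b$ of the first two parameters, and replaces $a$ by $a/(1+b)$. If $b>0$, iterating it sends $a$ to $0$, since $b$ increases at each step. By~\ref{A3}, we may thus replace the first two parameters by their product. By induction:
\[
\Gamma(t_1,\dots,t_k)\sim\Gamma(t_1\cdots t_k).
\]

It remains to show that $\Gamma(t)\preceq\Gamma(t')$ for $1<t<t'$, the case $t=1$ following by~\ref{A3}. Choose $d$ so large that $x=1-t^{-1/d}$ and $x'=1-(t')^{-1/d}$ satisfy $x+x'<1$. Apply~\eqref{eq:perm} in dimension $d$, with $s_j=s'_j=x/(1-x-x')$ and $c^2=x'/x$. The two sides are tied with $\Gamma(t)$ and $\Gamma(t')$.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}~(ii)}

The index $aI+b\SP$ passes the test, by (i) and the identity $1+\SP=e^{2I}$. Conversely, if $S_f$ passes the test, then by (i) it is a function of $I$ on Gaussian couples. The function $g$ of~\eqref{eq:g} satisfies $|g(u)|\le Ce^{|u|}$.

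For $\tau>0$, let $N_\tau$ be Gaussian with mean $\tau$ and variance $2\tau$. Consider the product of $n$ bivariate couples, each with mutual information $\tau/n$. By~\eqref{eq:mgf}, the moment generating function of its variable $L$ tends to $e^{\tau(s+s^2)}$, which is that of $N_\tau$. Let $L_x$ be the variable $L$ of one further couple, with squared correlation $x<1/4$ and mutual information $\iota=-\frac12\log(1-x)$. The product of these $n+1$ couples has the same index as the product of $n$ couples with information $(\tau+\iota)/n$ each. Let $n\to\infty$; the exponential moments of order $\pm2$ provide uniform integrability. We obtain:
\begin{equation}\label{eq:heat}
\E[g_\tau(L_x)]=\E[g_\tau(N_\iota)],\qquad\text{where } g_\tau(u)=\E[g(u+N_\tau)].
\end{equation}
The function $g_\tau$ is entire, and each of its derivatives is $O(e^{|u|})$ on $\R$.

By~\eqref{eq:mgf}, we have $\log\E[e^{sL_x}]-\iota(s+s^2)=\sum_{k\ge2}x^k(s^{2k}-s^2)/(2k)$. Hence, for each coefficient of the power series in $s$:
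\[
\E[e^{sL_x}]-\E[e^{sN_\iota}]=(s^4-s^2)\Big[\frac{x^2}4+x^3\Big(\frac{1+s^2}6+\frac{s+s^2}8\Big)\Big]+O(x^4).
\]
This gives the differences between the moments of $L_x$ and $N_\iota$. The variables $L_x/\sqrt x$ and $N_\iota/\sqrt x$ have bounded exponential moments of order $\pm1/2$. So we may expand $g_\tau$ at $0$ to order $7$ in~\eqref{eq:heat}, with a remainder $O(x^4)$. Setting $H_\tau=g_\tau^{(4)}-g_\tau''$, we get:
\[
0=\frac{x^2}4\,H_\tau(0)+x^3\Big(\frac{H_\tau(0)+H_\tau''(0)}6+\frac{H'_\tau(0)+H''_\tau(0)}8\Big)+O(x^4).
\]
Thus $H_\tau(0)=0$ for all $\tau>0$. Since $\partial_\tau H_\tau=H'_\tau+H''_\tau$, it follows that $H'_\tau(0)+H''_\tau(0)=0$. The term in $x^3$ then gives $H''_\tau(0)=0$, and so $H'_\tau(0)=0$. By induction on $k$, the equation $H_\tau^{(k+2)}=\partial_\tau H_\tau^{(k)}-H_\tau^{(k+1)}$ shows that all the derivatives of $H_\tau$ vanish at $0$. Therefore $H_\tau=0$, and $g_\tau$ is a linear combination of $1$, $u$, $e^u$ and $e^{-u}$.

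Letting $\tau\to0$, the same is true of $g$. This means that $f(t)=a\,t\log t+b(t-1)^2+b'(t-1)$. Convexity requires $a/t+2b\ge0$ for all $t>0$, that is, $a,b\ge0$. Hence $S_f=aI+b\SP$.\qed

\end{document}
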